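# Fairness-aware Regression under Rank-one Attacks: A Sharp Energy Threshold for Efficient Defense

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a fair regression model becomes easier to compute when the attacker it must resist becomes stronger. We study the minimax problem of Jin and Lai, in which an attacker adds a rank-one matrix of Frobenius norm at most $\eta$ to the feature matrix $X$. We allow any number of groups, with sizes within a factor $\kappa$ of each other. The complexity of the defense changes exactly at $\eta^2/\|X\|^2=1-1/\sqrt{2\kappa+2}$, for every positive weight on fairness. Below this value the problem is strongly NP-hard. At and above it, a fully polynomial-time approximation scheme finds a globally near-optimal model, although the objective can still have suboptimal local minima. Exact optimization remains NP-hard up to $\eta=\|X\|$, where the zero model becomes optimal.

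## I. Introduction

A regression model with small average error can be much less accurate for some population groups than for others [2]. A common remedy is to penalize the gap between group errors. Since an adversary who tampers with the data can undo a fairness intervention [3], the penalized objective should also be protected against attacks.

Jin and Lai [1] pose this task as a minimax problem for two groups. Their attacker either inserts one data point or adds a rank-one matrix to the features. Their treatment of the first attack contains an unusual hypothesis: Proposition 2 of [1] requires the attack energy to be *at least* a certain value. In that setting the attack contributes a ridge term to the objective. The rank-one attack contributes no such fixed term, and for it [1] obtains nearly stationary points.

This suggests a question. *Is a stronger rank-one attacker computationally easier to defend against, and if so, how strong must it be?*

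We answer the question for an arbitrary number of groups. Suppose that the largest group is at most $\kappa$ times the size of the smallest, and let

$$\theta(\kappa)=1-\frac1{\sqrt{2\kappa+2}}.$$

If $\eta^2\ge\theta(\kappa)\|X\|^2$, the global optimum can be approximated by a fully polynomial-time approximation scheme (FPTAS). Unless P = NP, no smaller constant has this property. For groups of equal size the threshold is $\eta=\|X\|/\sqrt2$.

The main difficulty is that the defender can shrink the fairness gap by raising the error of the best-served group, which amounts to maximizing a convex function. A coefficient vector of larger norm, however, gives the attacker more influence on the residuals. The threshold is the point at which these two effects balance.

For the algorithm, we first prove that each additional unit of attack energy has a guaranteed value to the attacker. The square root in $\theta(\kappa)$ comes from the point at which the attacker switches from the worst-served group to the smallest one. We then guess the norm of the optimal coefficient vector. After a change of the dual variables, all remaining constraints become jointly convex.

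For the converse, we construct data on which the attacker is almost indifferent between those two targets, and we encode MAX-CUT in the error of the smallest group. A second reduction shows that the FPTAS cannot be replaced by an exact algorithm.

Section II reviews related work. Section III states the main theorem and develops the algorithm, and Section IV gives the hardness results. Section V works out an example and Section VI concludes. Proofs are in the appendices.

## II. Related work

**Fair regression.** The accuracy parity criterion is studied in [2]. Without an attacker, [5] finds the global optimum under an equalized-loss constraint for two groups, assuming that neither group is disadvantaged at its own best predictor. Minimizing the largest group error is a convex problem, with recent fast algorithms in [6]. The closest work is [1], whose objective and attack we use. We know of no earlier result locating the complexity of its rank-one problem as a function of the attack energy.

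**Adversarial robustness.** Rank-one attacks on ordinary regression appear in [4]. Least squares with norm-bounded data uncertainty is convex [7], and for positive semidefinite residual weights it reduces to a search over one multiplier [8]. The fairness gap instead produces many indefinite weight matrices, each with its own multiplier. That a sufficiently strong attacker forces the zero model is a known effect; see [9]. In [10], weak attacks make the inner maximization tractable. Here strong attacks make the outer minimization tractable.

**Nonconvex quadratic optimization.** We use strong duality for the trust-region problem [11]. Quadratic programming with one negative eigenvalue is NP-hard [12], but it can be approximated by scanning the concave direction [13]. Our scan over the norm follows that idea. Our second reduction starts from a variant of Matsui's construction [14]. Problems involving a fixed number of quadratic functions are tractable by [15].

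## III. Defense against a strong rank-one attack

### A. Problem formulation

The data $X\in\mathbb Q^{n\times p}$ and $y\in\mathbb Q^n$ are partitioned into $k\ge2$ groups. Group $l$ has $n_l\ge1$ samples and data $(X_l,y_l)$, and $\max_l n_l\le\kappa\min_l n_l$. We write $\|\cdot\|$ for the Euclidean and spectral norms.

For a trade-off parameter $\lambda>0$, put $\omega_l=\lambda n/n_l$. A residual vector $z=(z_1,\dots,z_k)$ has cost

$$J(z)=\|z\|^2+\max_l\omega_l\|z_l\|^2-\min_l\omega_l\|z_l\|^2 .$$

Thus $J/n$ is the mean-squared error plus $\lambda$ times the largest gap between group mean-squared errors. The defender solves

$$\Phi^*=\min_\beta\Phi(\beta),\qquad \Phi(\beta)=\max_{\operatorname{rank}\Delta\le1,\ \|\Delta\|_F\le\eta}J\big(y-(X+\Delta)\beta\big).\tag{1}$$

For $k=2$ this is the rank-one problem of [1], multiplied by $n$.

An FPTAS returns $\beta$ with $\Phi(\beta)\le(1+\varepsilon)\Phi^*$ in time polynomial in the input length and $1/\varepsilon$. The *exact problem* is to decide whether $\Phi^*\le\gamma$ for a given rational $\gamma$.

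**Theorem 1.** Fix rationals $\lambda>0$ and $\kappa\ge1$, and a real $c>0$. Consider (1) on instances with $\eta^2\ge c\|X\|^2$, where $k,n,p$ are part of the input.

1. If $c<\theta(\kappa)$, the problem is strongly NP-hard and has no FPTAS unless P = NP.
2. If $\theta(\kappa)\le c<1$, there is an FPTAS, and the exact problem is NP-hard.
3. If $c\ge1$, then $\beta=0$ is optimal.

*Proof.* Parts 1 and 2 follow from Theorems 2–4 below. For part 3, let $\beta\ne0$. The attack $\Delta=-X\beta\beta^T/\|\beta\|^2$ is feasible, so $\Phi(\beta)\ge J(y)=\Phi(0)$. ∎

Throughout, we write

$$\Omega=\max_l\omega_l,\quad A=1+\Omega,\quad a_i=1+\omega_i,\quad g=\sqrt{2\kappa+2}-1\ge1,\quad \theta=\frac g{1+g}.$$

For $i\ne j$, let $W_{ij}$ be diagonal, with weight $w_i=a_i$ on group $i$, weight $w_j=1-\omega_j$ on group $j$, and weight $w_l=1$ on the other groups. Then $J(z)=\max_{i\ne j}z^TW_{ij}z$.

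### B. Proposed method

**Maximization problem**

As $\Delta$ ranges over the feasible attacks, $\Delta\beta$ fills the ball of radius $\eta\|\beta\|$. Hence

$$\Phi(\beta)=\varphi(y-X\beta,\ \eta\|\beta\|),\qquad \varphi(r,s)=\max_{\|z-r\|\le s}J(z).$$

The first lemma bounds from below the value of any energy that an attack leaves unused.

**Lemma 1.** Let $\tau_*=A/g$. If $\|z-r\|\le s$, then

$$\varphi(r,s)\ge J(z)+\tau_*\big(s^2-\|z-r\|^2\big).$$

*Proof.* See Appendix A. ∎

For a pair $i\neq j$ and a multiplier $\tau>a_i$, define

$$\Psi_{ij}(r,s,\tau)=\tau s^2+\sum_l\frac{\tau w_l}{\tau-w_l}\|r_l\|^2 .$$

Lemma 1 allows us to discard all multipliers below $\tau_*$.

**Lemma 2.** Let $\tau_0\le\tau_*$ and $\underline\tau_i=\max\{a_i,\tau_0\}$. Then

$$\varphi(r,s)=\max_{i\ne j}\ \inf_{\tau>\underline\tau_i}\Psi_{ij}(r,s,\tau).$$

*Proof.* See Appendix B. ∎

**Minimization problem**

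Lemma 2 leaves $k(k-1)$ multipliers, too many to enumerate. Each is coupled to $\beta$ through the nonconvex term $\tau\eta^2\|\beta\|^2$. We handle all these couplings by guessing one number $t\ge\|\beta\|$. The method applies under either of the conditions

$$\text{(a)}\ \ \eta^2\ge\theta\|X\|^2,\qquad\qquad\text{(b)}\ \ \eta^2\ge g\max_l\|X_l\|^2 .$$

Fix a rational $\tau_0\in[\Omega/g,\,A/g]$. Put $\sigma(\tau)=\tau(\tau_0+\Omega)/(\tau+\Omega)$ under (a), and $\sigma(\tau)=\tau_0$ under (b). With $r=y-X\beta$, define

$$V_{ij}(\beta,t,\tau)=\Psi_{ij}(r,\eta t,\tau)-\sigma(\tau)\,\eta^2\big(t^2-\|\beta\|^2\big).$$

**Proposition 1.** For $\|\beta\|\le t$ and $\tau>\underline\tau_i$,

$$\Psi_{ij}(r,\eta\|\beta\|,\tau)\le V_{ij}(\beta,t,\tau)\le\Psi_{ij}(r,\eta t,\tau).\tag{2}$$

Moreover, for fixed $t$ and $\gamma$:

- under (a), $G_{ij}=(1+\Omega/\tau)(V_{ij}-\gamma)$ is jointly convex in $(\beta,1/\tau)$;
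- under (b), $G_{ij}=V_{ij}-\gamma$ is jointly convex in $(\beta,\tau)$.

*Proof.* See Appendix C. ∎

Both inequalities in (2) are equalities when $\|\beta\|=t$. This leads to the following procedure.

1. Let $(t,\gamma)$ range over a grid.
2. At each grid point, solve the convex problem of minimizing $\max_{i\ne j}G_{ij}$ over $\|\beta\|\le t$, with a separate multiplier for each pair.
3. Among the grid points with value at most a small tolerance, take one with the least $\gamma$ and return its $\beta$.

**Theorem 2.** Under (a) or (b), for every $\varepsilon\in(0,1)$ the procedure finds $\beta$ with $\Phi(\beta)\le(1+\varepsilon)\Phi^*$. Its running time is polynomial in the input length, $\lambda$ and $1/\varepsilon$.

*Proof.* See Appendix D, which specifies the grid and the tolerance. ∎

**Remark 1.** Condition (b) helps when the features are spread evenly over the groups. If each $\|X_l\|^2$ is about $\|X\|^2/k$, it requires only that $\eta^2$ exceed about $g\|X\|^2/k$.

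## IV. Limits of efficient defense

We first show that the constant in (a) is optimal for every size ratio and every fairness weight.

**Theorem 3.** Fix rationals $\lambda>0$, $\kappa\ge1$ and $\eta>0$ with $\eta^2<\theta(\kappa)$. On instances with $\|X\|=1$ and size ratio $\kappa$, problem (1) is strongly NP-hard and has no FPTAS unless P = NP.

*Proof.* See Appendix E. ∎

The instances have one small group and many large ones. The large groups confine the coefficients to a cube, and the defender gains by making the error of the small group large on that cube. Lemma 1 is nearly tight on these instances, which is why the two bounds meet.

Next we show that approximation is unavoidable above the threshold.

**Theorem 4.** Fix rationals $\lambda>0$ and $0<\eta<1$. The exact problem is NP-hard on instances with $\|X\|\le1$ and groups of equal size.

*Proof.* See Appendix F. ∎

**Remark 2.** Both theorems need $k$ to grow. By [15, Theorem 1.2], solvability of $P(Q(x))=0$ over the reals is decidable in polynomial time when $P$ has fixed degree and $Q$ is a quadratic map with a fixed number of components. By Lemma 2, $\Phi^*<\gamma$ holds exactly when some $\beta$ and $\tau_{ij}>a_i$ make every $\Psi_{ij}$ less than $\gamma$. These inequalities involve $\beta$ only through $k+1$ quadratics. For fixed $k$, clearing denominators, adding slack variables and summing squares puts them in the required form. In particular, for two groups $\Phi^*$ can be found by bisection at every attack energy.

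## V. Numerical example

The following hand calculation shows that the objective need not be convex above the threshold.

Take one feature and two groups with one sample each. Let $X=y=(2,1)^T$, $\lambda=4.5$ and $\eta=1.6$. Condition (a) holds, since $\eta^2=2.56$ and $\theta(1)\|X\|^2=2.5$.

Near $\beta=0$ the maximizing matrix is $W_{12}=\operatorname{diag}(10,-8)$, and

$$\Phi(\beta)=32-64\beta+3.2\sqrt{464}\,|\beta|+O(\beta^2).$$

Since $3.2\sqrt{464}>68$, zero is a strict local minimizer. However, $\Phi(1)=10\eta^2=25.6$. A stationary point can therefore be at least 25% worse than the optimum on an instance covered by Theorem 2.

## VI. Conclusion

A stronger rank-one attacker makes the optimal fair defense easier to compute, and the transition occurs exactly at $\eta^2=(1-1/\sqrt{2\kappa+2})\|X\|^2$. The threshold depends on the imbalance between groups and is independent of the weight on fairness.

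These are worst-case statements. Below the threshold we exclude an FPTAS, but not a scheme with superpolynomial dependence on $1/\varepsilon$. We also do not claim that the constant in condition (b) is optimal.

## Appendix A: Proof of Lemma 1

Choose $i\ne j$ with $J(z)=z^TW_{ij}z$. Put

$$a=a_i,\quad \rho=\|r_i\|,\quad u=\|z_i-r_i\|,\quad U=\sqrt{u^2+s^2-\|z-r\|^2}\ \ge u.$$

Let $K=\sum_{l\ne i}\|z_l\|^2-\omega_j\|z_j\|^2$ and $f(v)=a(\rho+v)^2$. Since $J(z)\le K+f(u)$, it suffices to prove

$$\varphi(r,s)-K-\tau_*U^2\ge f(u)-\tau_*u^2.\tag{3}$$

If $\tau_*\le a$, the function $f(v)-\tau_*v^2$ is nondecreasing for $v\ge0$. If $\tau_*>a$, it increases up to its maximum at $U_0=a\rho/(\tau_*-a)$.

**Case 1: $\tau_*\le a$, or $\tau_*>a$ and $U\le U_0$.** Replace $z_i$ by a vector of norm $\rho+U$ at distance $U$ from $r_i$. This attack is feasible, so $\varphi(r,s)\ge K+f(U)$. Monotonicity gives (3).

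**Case 2: $\tau_*>a$ and $U>U_0$.** Here $a<\tau_*\le A$, so a smallest group $o$ differs from $i$. We change $z$ in two groups.

First, replace $z_i$ by $Ar_i/(A+a)$. Its distance from $r_i$ is $a\rho/(A+a)\le U_0$, which leaves unused energy

$$e=U^2-\frac{a^2\rho^2}{(A+a)^2}\ge0 .$$

Second, replace $z_o$ by the vector obtained by lengthening $r_o$ by $\sqrt{\|z_o-r_o\|^2+e}$. Its squared norm is at least $\|z_o\|^2+e$.

The new vector is at distance $s$ from $r$. Evaluate the form $W_{oi}$ on it, using $1-\omega_i\ge-a$ and $K\le\sum_{l\ne i}\|z_l\|^2$. This gives

$$\varphi(r,s)\ge K+Ae-\frac{aA^2\rho^2}{(A+a)^2}=K+AU^2-\frac{Aa\rho^2}{A+a}.$$

Substituting $\rho=U_0(\tau_*-a)/a$, $A=g\tau_*$ and $(g+1)^2=2\kappa+2$, we find

$$AU_0^2-\frac{Aa\rho^2}{A+a}-f(U_0)=U_0^2\,\frac{A^2a+2Aa\tau_*-(2A+a)\tau_*^2}{a(A+a)}=\frac{2\tau_*^2U_0^2(\kappa a-A)}{a(A+a)}.$$

This is nonnegative, because $\Omega\le\kappa\omega_i$ implies $A\le\kappa a$. Since $A\ge\tau_*$ and $U>U_0$,

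$$\varphi(r,s)-K-\tau_*U^2\ge(A-\tau_*)U_0^2-\frac{Aa\rho^2}{A+a}\ge f(U_0)-\tau_*U_0^2 .$$

The last expression is the maximum of $f(v)-\tau_*v^2$, so (3) follows. ∎

## Appendix B: Proof of Lemma 2

Fix $W=W_{ij}$, whose largest eigenvalue is $a_i>0$. For $\tau>a_i$,

$$\Psi_{ij}(r,s,\tau)=\max_z\ \big\{z^TWz+\tau(s^2-\|z-r\|^2)\big\},$$

with maximizer $z(\tau)=\tau(\tau I-W)^{-1}r$. Thus $\Psi_{ij}$ is convex in $\tau$, and

$$\partial_\tau\Psi_{ij}=s^2-\|z(\tau)-r\|^2=s^2-\sum_l\frac{w_l^2\|r_l\|^2}{(\tau-w_l)^2}.\tag{4}$$

Trust-region duality [11] states that

$$\max_{\|z-r\|\le s}z^TWz=\inf_{\tau>a_i}\Psi_{ij}(r,s,\tau).$$

(For $s=0$, let $\tau\to\infty$.) Restricting $\tau$ can only increase an infimum. It therefore remains to show that the restricted infimum is at most $\varphi(r,s)$ when $\tau_0>a_i$.

If (4) is nonpositive at $\tau_0$, convexity shows that the infimum is unchanged. Otherwise $z=z(\tau_0)$ satisfies $\|z-r\|<s$, and Lemma 1 gives

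$$\Psi_{ij}(r,s,\tau_0)\le J(z)+\tau_*(s^2-\|z-r\|^2)\le\varphi(r,s).\qquad∎$$

## Appendix C: Proof of Proposition 1

We have $\Psi_{ij}(r,\eta t,\tau)-\Psi_{ij}(r,\eta\|\beta\|,\tau)=\tau\eta^2(t^2-\|\beta\|^2)$. Also $0\le\sigma(\tau)\le\tau$, because $\tau\ge\tau_0$. This proves (2).

Under (a), put $\mu=1/\tau$. The identity

$$\frac{(1+\Omega\mu)w}{1-\mu w}=-\Omega+\frac{w+\Omega}{1-\mu w}$$

gives

$$G_{ij}=\Big[(\tau_0+\Omega)\eta^2\|\beta\|^2-\Omega\|r\|^2\Big]+\eta^2t^2\Big(\frac1\mu-\tau_0\Big)+\sum_l\frac{(w_l+\Omega)\|r_l\|^2}{1-\mu w_l}-\gamma(1+\Omega\mu).$$

The bracket is convex in $\beta$, because

$$(\tau_0+\Omega)\eta^2\ge\Omega(1+1/g)\,\theta\|X\|^2=\Omega\|X\|^2.$$

Each summand has $w_l+\Omega>0$, and is a positive multiple of the squared norm of an affine function divided by a positive affine function. It is therefore jointly convex. The other two terms are convex in $\mu$.

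Under (b),

$$G_{ij}=\Big[\tau_0\eta^2\|\beta\|^2+r^TW_{ij}r\Big]+\eta^2t^2(\tau-\tau_0)+\sum_l\frac{w_l^2\|r_l\|^2}{\tau-w_l}-\gamma .$$

The bracket is convex because $X^TW_{ij}X\succeq-\Omega X_j^TX_j$ and $\tau_0\eta^2\ge\Omega\|X_j\|^2$. The other terms are convex as before. ∎

## Appendix D: Proof of Theorem 2

If $X=0$ or $y=0$, return $\beta=0$. Otherwise rescale $(X,\eta)$ and $y$ so that $\eta=1$ and $1\le\|y\|\le2$. Approximation ratios are unchanged.

Either condition now gives $\|X\|^2\le k$. Since $J(z)\ge\|z\|^2$,

$$\Phi(\beta)\ge(\|y-X\beta\|+\|\beta\|)^2\ge1/k,\qquad \Phi(0)\le4A.$$

So there is a minimizer $\beta^*$, and its residual $r^*$ satisfies $\|r^*\|+\|\beta^*\|\le2\sqrt A$.

**The grid.** Put $h=\varepsilon/(16A^2k)$. Let $t\le3A$ and $\gamma\le4A+1$ range over positive multiples of $h$. Restrict the multiplier of pair $(i,j)$ to

$$I_i=[\underline\tau_i+h,\ 4A^2/h].$$

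Solve each convex problem to additive accuracy $h$, and accept the computed point if $\max_{i\ne j}G_{ij}\le h$.

**Running time.** Each domain is the product of a ball and a box. Its diameter, the Lipschitz constant of the objective and the number of grid points are polynomial in $A$, $k$ and $1/h$. Since $A\le1+\lambda n$, the ellipsoid method [16] gives the stated running time.

**Accepted points.** At an accepted point, $V_{ij}\le\gamma+h$ for all pairs. By (2) and Lemma 2, $\Phi(\beta)\le\gamma+h$.

**A good grid point.** Choose the grid value $t$ with $\|\beta^*\|<t\le\|\beta^*\|+h$. Since $\|W_{ij}\|\le A$,

$$|J(z)-J(z')|\le A\|z-z'\|(\|z\|+\|z'\|).$$

Hence $\varphi(r^*,t)\le\Phi^*+5A^{3/2}h$.

By (4), the derivative $\partial_\tau\Psi_{ij}(r^*,t,\tau)$ is at most $t^2\le9A$. It is nonnegative for $\tau\ge4A^2/h$, because $t\ge h$. By Lemma 2, each pair therefore has some $\tau_{ij}\in I_i$ with

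$$V_{ij}(\beta^*,t,\tau_{ij})\le\Psi_{ij}(r^*,t,\tau_{ij})\le\varphi(r^*,t)+9Ah\le\Phi^*+14A^2h .$$

Thus some grid value $\gamma\le\Phi^*+15A^2h$ gives a convex problem with nonpositive value, and its computed point is accepted. The output satisfies

$$\Phi(\beta)\le\Phi^*+16A^2h=\Phi^*+\varepsilon/k\le(1+\varepsilon)\Phi^*.\qquad∎$$

## Appendix E: Proof of Theorem 3

We reduce from MAX-CUT on a simple graph with $N$ vertices and edge set $\mathcal E$, which is NP-hard [17]. We may assume that $N$ is large. Implied constants depend only on $\lambda,\kappa,\eta$.

**Constants.** Put $\nu=\kappa/g\ge1$. The definition of $g$ gives

$$\theta=\frac\kappa{\kappa+\nu},\qquad \kappa(1-\theta)^2+\nu\theta^2=\nu\theta,\qquad \kappa-\frac{\kappa(\nu-1)^2}{\kappa+1}=\nu^2.\tag{5}$$

Choose positive rationals $\delta,\zeta,\alpha$, in this order, such that

$$\frac{\eta^2}\theta+4\delta^2\le1,\qquad \zeta\le\min\Big\{\theta\delta^2,\ (1-\theta)\eta^2,\ \frac{(1-\eta)^2\delta^2}{2\nu}\Big\},\qquad \eta^2\le\theta\alpha^2\le\eta^2+\frac\zeta2 .$$

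The first choice is possible because $\eta^2<\theta$. For $x\in\mathbb R^N$ let

$$B(x)=\alpha^2\|x\|^2+\frac{\zeta^2}{N^2}\sum_{uv\in\mathcal E}(x_u-x_v)^2,\qquad q(x)=\theta B(x)-\eta^2\|x\|^2 .$$

The edge sum is at most $N\|x\|^2$, so $0\le q(x)\le\zeta\|x\|^2$. In particular $q$ is convex, and its maximum on $[-1,1]^N$ is

$$q^*=(\theta\alpha^2-\eta^2)N+4\theta\zeta^2N^{-2}\operatorname{maxcut}.\tag{6}$$

**The instance.** Put $S=N^6$ and $D=N^{32}$. Choose a multiple $\tau$ of $N^{-4}$ in $[\nu+N^{-4},\nu+2N^{-4}]$, and let $\rho=(\tau-1)S\ge N^2$.

Write $\beta=(b,x)\in\mathbb R\times\mathbb R^N$. Every affine function of $\beta$ is the residual of a sample, so we describe the groups by their residuals.

- One *target* group has residuals $\alpha x$ and $(\zeta/N)(x_u-x_v)$ for $uv\in\mathcal E$. Its squared residual norm is $B(x)$.
- One group has residual $\rho+S/\eta-b$.
- There are $2N$ groups with one residual each, $\rho+\delta(\pm x_u-1)$.
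- One group has residuals $(\rho-\delta^2N/\rho,\ \delta x)$.
- There are $D$ groups with the constant residual $\rho$.

Pad with zero samples so that the target has size $m=O(N^2)$ and every other group has size $\kappa m$. Call the other groups *large*. They share a value $\omega_l=\Lambda\ge\lambda D$, and the target has $\omega_l=\kappa\Lambda$. Hence $\tau_*\ge\nu\Lambda$.

We have

$$\|X\beta\|^2=b^2+B(x)+3\delta^2\|x\|^2\le b^2+\Big(\frac{\eta^2+\zeta}{\theta}+3\delta^2\Big)\|x\|^2\le\|\beta\|^2,$$

so $\|X\|=1$. Define

$$\Gamma(\beta)=\frac{\Phi(\beta)-D\rho^2}\Lambda-\tau^2S^2 .$$

We claim that

$$-\nu q^*\le\min_\beta\Gamma(\beta)\le-\nu q^*+O(N^{-3}).\tag{7}$$

**Lower bound.** Fix $\beta$, and let $\rho+E$ be the largest residual norm of a large group. The four kinds of large groups give

$$E\ge S/\eta-b,\qquad E\ge\delta(\|x\|_\infty-1),\qquad 2\rho E+E^2\ge\delta^2(\|x\|^2-2N),\qquad E\ge0 .$$

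Form $z$ by lengthening that largest residual by $\eta|b|$ and multiplying the target residual by $1-\theta$. The energy used is $\eta^2b^2+\theta^2B(x)$. This is at most $\eta^2\|\beta\|^2$, because

$$\theta^2B(x)\le\theta(\eta^2+\zeta)\|x\|^2\le\eta^2\|x\|^2.$$

Moreover,

$$J(z)\ge D\rho^2+\Lambda\big[(\rho+E+\eta|b|)^2-\kappa(1-\theta)^2B(x)\big].$$

By Lemma 1, the unused energy adds at least $\nu\Lambda(\eta^2\|x\|^2-\theta^2B(x))$. Using (5), then $\eta|b|\ge S-\eta E$ and $\rho+S=\tau S$, we obtain

$$\begin{aligned}\Gamma(\beta)&\ge(\rho+E+\eta|b|)^2-\tau^2S^2-\nu q(x)\\&\ge(1-\eta)^2\big(2SE+2\rho E+E^2\big)-\nu q(x).\end{aligned}$$

If $\|x\|^2\ge4N$, the first term is at least $(1-\eta)^2\delta^2\|x\|^2/2\ge\nu q(x)$. Thus $\Gamma(\beta)\ge0$.

Otherwise let $M=\max\{1,\|x\|_\infty\}\le2\sqrt N$. Then

$$q(x)\le M^2q^*\le q^*+3\zeta N^{3/2}(M-1),\qquad SE\ge\delta N^6(M-1).$$

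For large $N$ this gives $\Gamma(\beta)\ge-\nu q^*$.

**Upper bound.** Take $b=S/\eta$, and let $x\in\{\pm1\}^N$ be a maximum cut. The attack radius $s$ satisfies $s^2=S^2+\eta^2N$. Every large group has residual norm in $[\rho-1,\rho]$, and $B(x)\le N$.

Let $\|z-r\|\le s$. Then

$$\frac{\|z\|^2-D\rho^2}\Lambda\le\frac{(\|r\|+s)^2-D\rho^2}\Lambda=O(S^2/\sqrt D)=O(N^{-4}).$$

It remains to bound $\bar\omega_i\|z_i\|^2-\bar\omega_j\|z_j\|^2$ for $i\ne j$, where $\bar\omega_l=\omega_l/\Lambda$.

*Case 1: $i$ is large.* Add $\tau(s^2-\|z-r\|^2)\ge0$ and maximize over all $z$. Since $\tau>1$,

$$\|z_i\|^2-\bar\omega_j\|z_j\|^2\le\tau s^2+\frac{\tau\rho^2}{\tau-1}-\frac{\tau\bar\omega_j\|r_j\|^2}{\tau+\bar\omega_j}=\tau^2S^2+\tau\eta^2N-\frac{\tau\bar\omega_j\|r_j\|^2}{\tau+\bar\omega_j}.$$

If $j$ is the target, this equals $\tau^2S^2-\nu q^*+O(N^{-3})$, by (5) and $\tau-\nu=O(N^{-4})$. If $j$ is large, the subtracted term is at least $(N^2-1)^2/2$, so the bound is smaller.

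*Case 2: $i$ is the target.* Put $u=\|z_j-r_j\|$. Then

$$\|z_i\|^2\le(\sqrt N+s)^2-u^2,\qquad \|z_j\|^2\ge(\|r_j\|-u)^2.$$

Maximizing over $u$ and using the last identity in (5),

$$\kappa\|z_i\|^2-\|z_j\|^2\le\kappa(\sqrt N+s)^2-\frac{\kappa(\rho-1)^2}{\kappa+1}\le\nu^2S^2+O(S\sqrt N).$$

Since $\nu^2S^2\le\tau^2S^2-2N^2S$, this is also below $\tau^2S^2-\nu q^*$. This proves (7).

**Conclusion.** By (6), one more cut edge changes $\nu q^*$ by $\Theta(N^{-2})$. Also $\Phi^*/\Lambda=O(N^{12})$. By (7), knowing $\Phi^*$ to relative accuracy $N^{-15}$ therefore determines the maximum cut.

The instance has polynomial size, and all its numerators and denominators are polynomially bounded. This proves strong NP-hardness. Finally, Lemma 2 evaluates $\Phi$ at any given $\beta$ through one-dimensional convex problems, so an FPTAS would solve MAX-CUT in polynomial time. ∎

## Appendix F: Proof of Theorem 4

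**Step 1: estimates for groups of equal size.** Suppose that every $\omega_l$ equals $\Lambda=\lambda k\ge1$, so that $A=1+\Lambda$. For a residual $r$, put

$$\rho=\|r_1\|,\quad \Sigma=\sum_{l\ge2}\|r_l\|^2,\quad R_{\min}=\min_{l\ge2}\|r_l\|^2,\quad \chi=\frac{\Lambda+1}{2\Lambda},\quad f=\frac\Sigma\Lambda-\chi R_{\min}.$$

Let $j\geq2$ attain $R_{\min}$. The weights of $W_{1j}$ satisfy

$$\sum_{l\ge2}\frac{w_l\|r_l\|^2}{A-w_l}=f.$$

For $s>0$ we claim that

$$\varphi(r,s)/A\le(s+\rho)^2+f\qquad\text{if }\rho=\max_l\|r_l\|>0,\tag{8}$$

$$\varphi(r,s)/A\ge(s+\rho)^2+f-2\rho\Sigma/s\qquad\text{if }s^2\ge\Sigma.\tag{9}$$

For (8), use $\tau=A(1+\rho/s)$ for every pair. The coefficient $\tau w/(\tau-w)$ increases with $w$, so the largest dual value is $\Psi_{1j}$. In it, $\tau s^2$ and the term of group 1 sum to $A(s+\rho)^2$. The remaining terms are nonincreasing in $\tau$, so their sum is at most $Af$.

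For (9), take $z_l=Ar_l/(A-w_l)$ for $l\ge2$. This uses energy $e\le\Sigma$ and contributes $A(f+e)$ to $z^TW_{1j}z$. Lengthening $r_1$ by $\sqrt{s^2-e}$ contributes

$$A\big(\rho+\sqrt{s^2-e}\big)^2\ge A\big[(s+\rho)^2-e-2\rho e/s\big].$$

Adding the two contributions proves (9).

**Step 2: a hard quadratic program.** This step adapts [14]. Take a 3-SAT formula on $N$ variables. Introduce $v=(v_0,\xi)$, where $\xi=(\xi_{ij})_{1\le i\le j\le N}$. Write $\xi_{ji}=\xi_{ij}$ and $\xi_i=\xi_{ii}$. Let $P$ be the polytope defined by the following conditions:

- all coordinates lie in $[0,1]$, and $v_0=\sum_i4^{-i}\xi_i$;
- $\xi_i+\xi_j-1\le\xi_{ij}\le\min\{\xi_i,\xi_j\}$ for $i<j$;
- in each clause, the three literal values ($\xi_i$ or $1-\xi_i$) sum to at least 1.

It is nonempty, as one sees by taking $\xi_i=1/2$ and $\xi_{ij}=1/4$ for $i<j$. Put

$$T=\sum_{i,j}4^{-i-j}\xi_{ij},\qquad F=T-v_0^2,\qquad F^*=\min_PF\le1.$$

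On $P$, for $i<j$, the constraints give $|\xi_{ij}-\xi_i\xi_j|\le\xi_i(1-\xi_i)$. Hence

$$F=\sum_{i,j}4^{-i-j}(\xi_{ij}-\xi_i\xi_j)\ge\frac13\sum_i16^{-i}\xi_i(1-\xi_i).$$

A satisfying assignment gives $F^*=0$. If there is none, every point of $P$ has some $\xi_i\in[1/3,2/3]$, since otherwise rounding would satisfy every clause. In that case $F^*\ge16^{-N-1}$.

Write $P=\{v:h_1(v)\le0,\dots,h_q(v)\le0\}$ with affine $h_l$, including the coordinate bounds. By adding two redundant inequalities, arrange that $h_1=0$ and that $\sum_lh_l$ is a constant $-h_0\le0$. Put $e(v)=\max_lh_l(v)\ge0$. The coordinate bounds give $\min_lh_l(v)\le-\|v\|_\infty$.

Choose the least $k\ge q+2$ with $\Lambda=\lambda k\ge4q$, and put $K=2h_0+4\Lambda$. Hoffman's error bound says that $\operatorname{dist}(v,P)\le H_0\,e(v)$, where $\log H_0$ is bounded by a polynomial in the encoding length of the inequalities [18, Ch. 10]. Since $F$ is Lipschitz on bounded sets, we can compute $H\ge2$ of polynomial bit length with

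$$F(v)+He(v)\ge F^*\qquad\text{whenever }\|v\|_\infty\le K.\tag{10}$$

**Step 3: the instance.** Let $Z$ be a large integer. Below, implied constants are independent of $Z$ and at most exponential in a polynomial of the formula length. Put

$$C=Z^2,\qquad S=Z^7,\qquad \delta=\frac{1-\eta}{2q},\qquad \ell_l=\delta^2T+Hh_l .$$

Identify $\beta=(b,x)$ with $v$ through $x=\xi/Z$ and $b=v_0+(S-2C)/\eta$. Use the following groups, each padded to two samples.

- Group 1 has residual $S-\eta b=2C-\eta v_0$.
- For each $l\le q$, a *constraint group* has residuals $\big(C-\ell_l/(2C),\ \delta v_0\big)$.
- The remaining $D=k-q-1\ge1$ groups have the constant residual $C+1/C$.

Then $\|X\|\le\eta+\delta\sqrt q+O(1/Z)\le1$ for large $Z$. The squared residual norm of constraint group $l$ is

$$R_l=C^2-\delta^2F-Hh_l+\frac{\ell_l^2}{4C^2}\ \ge\ C^2-\ell_l.\tag{11}$$

The constant groups ensure that $R_{\min}\le C^2+3$. Define

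$$f_0=\frac{D(C+1/C)^2+qC^2+Hh_0}\Lambda-\chi C^2,\qquad f^*=f_0+\Big(\chi-\frac q\Lambda\Big)\delta^2F^*,$$

and note that $1/4\le\chi-q/\Lambda\le1$.

**Step 4: $f\ge f^*-O(1/Z)$ for every $v$.** If $\|v\|_\infty\le K$, then (11) and (10) give

$$f\ge f_0+(\chi-q/\Lambda)\delta^2F+\chi He-O(1/Z)\ge f^*-O(1/Z).$$

Suppose that $\|v\|_\infty>K$. Since $|T|\le\|v\|_\infty$, some $l$ has $\ell_l\le-HK/2$, and so $R_l\ge C^2+HK/2$. Bound the other $q-1$ constraint groups below by $R_{\min}$, and then use $R_{\min}\le C^2+3$. This gives

$$f\ge f_0+\frac{H(K/2-h_0)}\Lambda-3\ge f_0+1\ge f^*.$$

**Step 5: the optimal value.** At a minimizer of $F$ on $P$, group 1 has the largest residual norm. There (11) gives $f\le f^*+O(1/Z)$. With $s=\eta\|\beta\|$, we also have $s+\rho\le S+\eta\|x\|^2/(2b)$, so $(s+\rho)^2\le S^2+O(Z^{-2})$. By (8),

$$\Phi^*/A\le S^2+f^*+O(1/Z).$$

Now consider a global minimizer of $\Phi$. It satisfies $s+\rho\ge\eta|b|+|S-\eta b|\ge S$. Spending all the energy on group 1 shows that

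$$\Phi^*\ge AS^2+\Sigma-\Lambda R_{\min}.$$

Comparison with the upper bound gives $\Sigma=O(C^2)$. Since $\delta^2v_0^2\le\Sigma$, it follows that $\rho=O(C)$ and $s\ge S/2$. Thus (9) applies, with error $O(C^3/S)=O(1/Z)$. Together with Step 4, this yields

$$\Phi^*/A=S^2+f_0+(\chi-q/\Lambda)\delta^2F^*+O(1/Z).$$

An integer $Z$ of polynomial bit length makes the error smaller than $\delta^216^{-N-2}$. The formula is then satisfiable exactly when

$$\Phi^*\le A\big(S^2+f_0+2\delta^216^{-N-2}\big).\qquad∎$$
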